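# Sparse Explicit Feature Maps for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random feature maps turn learning with the polynomial kernel $\langle x,y\rangle^p$ into linear learning. To reach relative error $\epsilon$ on all pairs at angle at most $\theta$, Tensor Sketching and its successors need $\Omega(\epsilon^{-2}\tau^{-2})$ time per point, where $\tau=\cos^p\theta$. In high dimension this cost is unavoidable for every unbiased map. We introduce *Windowed Tensor Sketching*, a slightly biased map of optimal dimension whose output is sparse. For fixed $\theta$ and $\epsilon=e^{-o(p)}$, it maps a point of $\mathbb R^d$ in time $O(pd)+\tau^{-2}e^{-pR(\theta)+o(p)}$, where $R(\theta)\ge\tan^2(\theta/2)$. This is an exponential speedup at every angle. We also prove that, as $\epsilon\to0$, no feature map achieves a rate above $\min\{2\tan^2(\theta/2),1\}$. Our rate is always within a factor 2 of this limit, and the ratio tends to 1 both as $\theta\to0$ and as $\theta\to\pi/2$.

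**Keywords:** polynomial kernel; sparse features; relative error; Count Sketch; hypercontractivity

## 1. INTRODUCTION

Kernel machines find non-linear structure through pairwise kernel values, and the number of these values is quadratic in the size of the training set. Rahimi and Recht [22] avoid this cost with a random map $f:\mathbb R^d\to\mathbb R^D$ whose inner products approximate the kernel. A linear learner is then trained on the mapped points.

For the polynomial kernel, additive accuracy is often uninformative, because unit vectors at angle $\theta$ have the exponentially small kernel value $\cos^p\theta$. Pham and Pagh [20] therefore studied *relative* error. Fix $\theta\in(0,\pi/2)$ and write

$$t=\cos\theta,\qquad \tau=t^p .$$

We call a random map $f$ **$(\epsilon,\theta)$-accurate** if, for all unit vectors $x,y$,

$$\mathbf E\big(\langle f(x),f(y)\rangle-\langle x,y\rangle^p\big)^2\le\epsilon^2\max\{\langle x,y\rangle^{2p},\tau^2\}.\tag{1}$$

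A pair at angle at most $\theta$ then has relative error above $\epsilon'$ with probability at most $(\epsilon/\epsilon')^2$. Other vectors are handled by $f(x)=\|x\|^pf(x/\|x\|)$, and the kernel $(\langle x,y\rangle+c)^p$ by appending a coordinate $\sqrt c$.

The main bounds of [20, Lemmas 6 and 7] would give (1) for Tensor Sketching with $D=O(\epsilon^{-2}\tau^{-2})$, in time $O(p(d+D\log D))$ per point. Their corrected form has an extra factor $3^p$ in $D$ [5, 21]. Ahle et al. [1] reduced this factor to $p$. All of these results keep the factor $\tau^{-2}=(1/\cos\theta)^{2p}$, which is the only remaining cost exponential in the degree. As Section 6.1 shows, it cannot be removed from the dimension of any map. Nor can it be removed from the running time of any unbiased map, or of any linear sketch of the tensor power of $x$.

In this work we go below $\tau^{-2}$ in running time by making $f(x)$ sparse. The saving carries over to training, since a step of a linear learner such as [23] costs time proportional to the number of nonzero features. Define

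$$a(c)=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big),\qquad R(\theta)=\max\{\tan^2(\theta/2),\ -\ln a(\cos\theta)\}.$$

For fixed $\theta$ and $\epsilon=e^{-o(p)}$, we prove the following.

* There is an $(\epsilon,\theta)$-accurate map of dimension $O(\epsilon^{-2}\tau^{-2})$ that has at most $k=\tau^{-2}e^{-pR(\theta)+o(p)}$ nonzero coordinates and is computed in time $O(pd+k)$ (Theorem 9).
* If also $\epsilon\to0$ and $d$ is large, every $(\epsilon,\theta)$-accurate map needs $\tau^{-2}e^{-p\bar R(\theta)-o(p)}$ nonzero coordinates, where $\bar R(\theta)=\min\{2\tan^2(\theta/2),1\}$ (Theorems 14 and 15).

For example, take $(1+\langle x,y\rangle)^p$ on nonnegative unit vectors. After the extra coordinate is appended, every pair has angle at most $60^\circ$. For constant relative error, the exponential term in the running time drops from $4^p$ to $O(2.87^p)$.

The main idea is that a Hermite feature of high degree carries almost all of its energy on an exponentially rare event. We set the feature to zero outside that event. A careless truncation would create terms of low degree, and these could overwhelm a signal as small as $\tau$. Our features have a symmetry that rules such terms out.

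Section 2 discusses earlier work and Section 3 collects the tools we use. Section 4 presents the algorithm and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

Kar and Karnick [15] approximate polynomial kernels by products of random linear forms. Tensor Sketching [20, 21] obtains such features quickly by convolving Count Sketches [10]. Complex randomness lowers the variance of both constructions [26, 24]. The recursive sketch of Ahle et al. [1] achieves (1) with $m=O(p\epsilon^{-2}\tau^{-2})$ features in time $O(pd+pm\log m)$. Later work speeds up this sketch [25] and sharpens subspace embedding bounds for product features [9]. All these maps are linear in the tensor power of $x$, so they are subject to the $\tau^{-2}$ barrier.

Sparse features are known for kernels that arise as collision probabilities, through random binning [22] and locality-sensitive hashing [3]. Hashing also gives relative-error estimates of kernel sums, for instance for log-convex functions of the inner product [11]. Those estimators evaluate the kernel on stored points and are not feature maps. We know of no earlier map that satisfies (1) with $o(\tau^{-2})$ nonzero coordinates.

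Several of our ingredients are borrowed. Our product features are Gaussian versions of those in [15], and the link between Hermite polynomials and powers of the inner product is standard; see [13]. Keeping only rare values of Gaussian projections, and tensoring short lists to enumerate them quickly, comes from locality-sensitive filtering [7, 12, 4]. The exponent $\tan^2(\theta/2)$ is familiar in that setting, as are lower bounds based on the noise operator [19, 4]. What we add is a sparsification that keeps the polynomial kernel to relative accuracy, together with lower bounds for arbitrary real-valued features.

## 3. BACKGROUND AND PRELIMINARIES

We count real arithmetic operations and write $\mathrm{nnz}(x)$ for the number of nonzero coordinates of $x$. Sparse vectors are stored as lists. All randomness is drawn once, independently of the data.

### 3.1 Count Sketch

A Count Sketch $C$ adds each coordinate of its input, with a random sign, to one of $D$ buckets. We use 2-wise independent buckets and 4-wise independent signs. Note that $\mathrm{nnz}(CX)\le\mathrm{nnz}(X)$.

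**LEMMA 1.** *For all vectors $X,Y$,*
$$\mathbf E(\langle CX,CY\rangle-\langle X,Y\rangle)^2\le2\|X\|^2\|Y\|^2/D.$$

PROOF. See [21, Lemma 6]. □

### 3.2 Tensor product

The $n$-th tensor power $x^{(n)}$ satisfies $\langle x^{(n)},y^{(n)}\rangle=\langle x,y\rangle^n$.

**LEMMA 2.** *For $n\ge1$ and $\zeta\in(0,1)$ there is a random linear map $\Pi:\mathbb R^{d^n}\to\mathbb R^m$, with $m=O(n/\zeta^2)$, such that*
$$\mathbf E(\langle\Pi X,\Pi Y\rangle-\langle X,Y\rangle)^2\le\zeta^2\|X\|^2\|Y\|^2$$
*for all $X,Y$. The vector $\Pi x^{(n)}$ is computed in time $O(n\,\mathrm{nnz}(x)+nm\log m)$.*

PROOF. See [1, Theorem 1 and Section 4.1]. For $n=1$ this is Lemma 1. □

### 3.3 Gaussian noise operator

Let $z,z'$ be independent standard Gaussian vectors and let $c\in[-1,1]$. We call $z$ and $w=cz+\sqrt{1-c^2}\,z'$ *$c$-correlated*, and set $U_cF(z)=\mathbf E[F(w)\mid z]$.

The operator $U_c$ multiplies the Hermite component of degree $j$ by $c^j$ [18, Chapter 11]. This rule also defines $U_c$ for complex $|c|\le1$. For $c\ge0$ the operator is positive semidefinite. We treat a standard complex Gaussian, with $\mathbf E|z|^2=1$, as a rescaled Gaussian in $\mathbb R^2$.

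**LEMMA 3.** *The following hold in every dimension.*

*(a) For $c\in[0,1]$ and real $F$, $\ \mathbf E[F\,U_cF]\le\|F\|_{L^{1+c}}^2$.*

*(b) For $1<\alpha\le2$ and $\omega=\sqrt{\alpha-1}$, $\ \|U_{\mathrm i\omega}F\|_{L^{\alpha/(\alpha-1)}}\le\|F\|_{L^\alpha}$.*

PROOF. Part (a) is Nelson's hypercontractive inequality [17]. Part (b) is the Gaussian form of Beckner's sharp Hausdorff–Young inequality [8]. □

## 4. WINDOWED TENSOR SKETCHING APPROACH

We first construct a single feature that is rarely nonzero. We then assemble many such features without ever visiting most of the zeros.

### 4.1 Windowed Hermite features

For a standard complex Gaussian $z$ and an integer $l\ge1$, let

$$h_l(z)=\sqrt{2/l!}\ \operatorname{Re}z^l .$$

Then $\mathbf Eh_l^2=1$ and $U_ch_l=c^lh_l$. In particular, $h_1(z)$ is a standard real Gaussian.

A *block* is a finite set of *slots*, where slot $i$ has a degree $l_i$ and its own independent variable $z_i$. We use two types. In a *product block*, all $l_i$ equal 1. A *power block* has a single slot, of any degree. Given a block and $\xi\in(0,1)$, put

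$$r=\sum_il_i,\qquad h(z)=\prod_ih_{l_i}(z_i),\qquad H=\mathbf E[h^2\ln h^2],\qquad W=\sqrt{8r\ln(2/\xi)}+4\ln(2/\xi).$$

The *windowed feature* of the block is

$$\phi=h\cdot\mathbf 1\big[\,|\ln h^2-H|\le W\,\big].$$

The next lemma shows that the window keeps nearly all the energy and is rarely open.

**LEMMA 4.** *We have $\mathbf E(h-\phi)^2\le\xi$, $\ \mathbf P[\phi\ne0]\le e^{W-H}$ and $0\le H\le2r$. For a power block, $H\ge r-1-\frac12\ln r$.*

PROOF. For a standard complex Gaussian, $|z|^2$ is exponential and $\arg z$ is independent and uniform. Hence $\Gamma_l(\lambda):=\ln\mathbf E|h_l|^{2+2\lambda}$ equals

$$\ln\Gamma(l(1+\lambda)+1)+\ln\Gamma(\lambda+\tfrac32)-\ln\Gamma(\lambda+2)$$

plus an affine function of $\lambda$. Recall that $(\ln\Gamma)''(y+1)=\sum_{n\ge1}(y+n)^{-2}\le1/y$. For $|\lambda|\le\frac12$ this gives $\Gamma_l''(\lambda)\le2l+\pi^2/6\le4l$.

Let $\nu$ be the probability measure with density $h^2$. Under $\nu$ the slots are independent and $\ln h^2$ has mean $H$. Therefore

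$$\mathbf E_\nu e^{\lambda(\ln h^2-H)}\le e^{2r\lambda^2}\qquad(|\lambda|\le\tfrac12).$$

Markov's inequality with $\lambda=\pm\min\{\frac12,\frac W{4r}\}$ yields

$$\mathbf E(h-\phi)^2=\nu\big(|\ln h^2-H|>W\big)\le2e^{-\min\{W^2/(8r),\,W/4\}}\le\xi .$$

The second claim follows because $h^2\ge e^{H-W}$ wherever $\phi\neq0$.

The quantity $H$ is additive over slots. By Jensen's inequality, a slot of degree $l$ contributes between $0$ and $\ln\mathbf Eh_l^4=\ln\big(\frac32\binom{2l}l\big)\le2l$. For a power block, $h^2$ is the product of the independent mean-one factors $|z|^{2r}/r!$ and $2\cos^2(r\arg z)$. The second contributes a nonnegative amount to $H$. The first contributes

$$r(\ln\Gamma)'(r+1)-\ln r!\ \ge\ r\ln r-\ln r!\ \ge\ r-1-\tfrac12\ln r.\qquad\square$$

From now on, let $z_i,w_i$ be $c_i$-correlated, independently over the slots. The bias caused by the window is small relative to the kernel value, however small that value is.

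**LEMMA 5.** *With $\kappa=\prod_ic_i^{l_i}$, we have $|\mathbf E[\phi(z)\phi(w)]-\kappa|\le3\xi|\kappa|$.*

PROOF. Let $\psi=h-\phi$. Rotating $z_i$ by the angle $\pi/l_i$ changes the sign of $h$ and preserves the window, so it changes the sign of $\psi$. The same rotation multiplies a monomial $z_i^j\bar z_i^{j'}$ with $j+j'<l_i$ by $e^{\mathrm i\pi(j-j')/l_i}\ne-1$. By rotation invariance, $\psi$ is orthogonal, as a function of $z_i$, to every such monomial.

Thus every term in the Hermite expansion of $\psi$ has degree at least $l_i$ in $z_i$, for each $i$. With $U=\bigotimes_iU_{c_i}$, it follows that $|\mathbf E[\psi\,U\psi]|\le|\kappa|\,\mathbf E\psi^2$. Since $Uh=\kappa h$ and $\mathbf E[h\psi]=\mathbf E\psi^2$,

$$\mathbf E[\phi\,U\phi]=\kappa-2\kappa\,\mathbf E\psi^2+\mathbf E[\psi\,U\psi].$$

Now use $\mathbf E\psi^2\le\xi$. □

The variance depends on how often two points open the window together. Define

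$$Q(c)=\prod_ia(c_i)\quad\text{(product block)},\qquad Q(c)=\exp\Big(-H\,\frac{1-|c|}{1+|c|}\Big)\quad\text{(power block)}.$$

Given a threshold $\sigma_i\in(0,1)$ for each slot, let

$$M(c)=\prod_i\max\{|c_i|,\sigma_i\}^{l_i},\qquad G=\frac{Q(\sigma)}{M(\sigma)^2}.$$

**LEMMA 6.** *We have $\mathbf E[\phi(z)^2\phi(w)^2]\le e^{H+W}\,G\,M(c)^2$ and $M(\sigma)^{-1}\le G\le M(\sigma)^{-2}$.*

PROOF. Since $|\phi(z)\phi(w)|\le e^{H+W}$, for every $\alpha\in[1,2]$,

$$\mathbf E[\phi(z)^2\phi(w)^2]\le e^{H+W}e^{-(\alpha-1)H}\,\mathbf E|h(z)h(w)|^\alpha .$$

For a product block, take $\alpha=1$ and use the classical identity $\mathbf E|gg'|=a(c)$ for $c$-correlated standard real Gaussians. For a power block, take $\alpha=2/(1+|c|)$. As $|h|$ is even, Lemma 3(a) applied to $|h|^\alpha$ bounds the last expectation by 1. In both cases we obtain the bound $e^{H+W}Q(c)$.

Each factor of $Q$ is even, nondecreasing on $[0,1]$, and equal to 1 at 1. After division by $c^{l_i}$, it is nonincreasing on $(0,1]$. For a product block this follows from

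$$\frac{a(\cos\vartheta)}{\cos\vartheta}=1+\frac2\pi(\tan\vartheta-\vartheta).\tag{2}$$

For a power block it follows from $2H/(1+c)^2\le4r/(1+c)^2\le r/c$. Consequently $M(\sigma)\le Q(\sigma)\le1$, and

$$Q(c)\le Q(\sigma)\frac{M(c)}{M(\sigma)}\le G\,M(c)^2.\qquad\square$$

### 4.2 Windowed Tensor Sketching

Testing features of full degree one at a time would take too long, since almost all of them vanish. We instead split the degree among several blocks, list the nonzero features of each block, and tensor the lists.

A *layout* consists of $q$ slots partitioned into $b$ blocks. Besides $l_i$, slot $i$ has an integer $n_i\ge1$, and we require $\sum_in_il_i=p$. For a fixed angle we will only need $n_i=1$. Given $\epsilon\in(0,\frac12)$, set

$$\epsilon_1=\frac\epsilon7,\quad\delta_1=\epsilon_1^2\tau^2,\quad\xi=\frac{\epsilon_1}{8b},\quad A=\frac4{\xi^2}\ln\frac{8b}{\delta_1},\quad\sigma_i=t^{n_i},\quad\zeta_i=\frac{\epsilon_1\sigma_i^{l_i}}{6ql_i}.$$

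We mark the quantities of block $j$ with a subscript $j$, and put

$$N_j=\lceil Ae^{H_j+W_j}G_j\rceil,\qquad k_j=4Ae^{2W_j}G_j .$$

Let $D$ be the least power of two that is at least $8/(\epsilon_1\tau)^2$.

---

**Algorithm 1** Windowed Tensor Sketching

**Require:** A set $S$ of unit vectors, a layout, and parameters $\epsilon,\theta$
**Ensure:** A sparse vector $f(x)\in\mathbb R^D$ for each $x\in S$

1. For each slot $i$, draw $\Pi_i$ from Lemma 2 with parameters $n_i,\zeta_i$. Let $m_i$ be its output dimension.
2. For each block $j$, each slot $i$ of that block and each $\ell\le N_j$, draw $g_{i\ell}\in\mathbb C^{m_i}$ with standard complex Gaussian entries.
3. Draw a Count Sketch $C$ with $D$ buckets. All draws are independent.
4. **for** each $x\in S$ **do**
5. &emsp;For each slot, normalize $\Pi_ix^{(n_i)}$ to a unit vector $u_i$. Use a fixed unit vector if it is zero.
6. &emsp;For each block, form $Y_j\in\mathbb R^{N_j}$ with $\ell$-th entry $N_j^{-1/2}\phi_j\big((g_{i\ell}^{\top}u_i)_i\big)$.
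7. &emsp;If $\mathrm{nnz}(Y_j)\le k_j$ for all $j$ and $\prod_j\|Y_j\|^2\le2$, set $Y(x)\leftarrow Y_1\otimes\cdots\otimes Y_b$. Otherwise set $Y(x)\leftarrow0$.
8. &emsp;Set $f(x)\leftarrow CY(x)$, visiting only the nonzero entries of $Y(x)$.
9. **end for**

---

We now bound the cost, in the worst case over the randomness. The number of nonzero features is at most

$$\prod_jk_j=(4A)^b\,e^{2\sum_jW_j}\prod_jG_j.\tag{3}$$

With $m=\max_im_i$, lines 5 and 6 take time

$$O\Big(p\,\mathrm{nnz}(x)+pm\log m+m\sum_jr_jN_j\Big).\tag{4}$$

The last term of (4) also bounds the number of stored Gaussians. Each nonzero entry in lines 7 and 8 needs $b$ multiplications and two hash evaluations. These take time polynomial in $\log(D\prod_jN_j)$.

## 5. ERROR ANALYSIS

We show that every layout is accurate, and then choose layouts that make (3) and (4) small.

### 5.1 Relative error bound

Fix unit vectors $x,y$. Let $c_i$ be the inner product of the two unit vectors that line 5 produces for them in slot $i$. Let $M=\prod_jM_j(c)$.

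**LEMMA 7.** *Conditionally on the maps $\Pi_i$, with probability at least $1-\delta_1$,*
$$\Big|\langle Y(x),Y(y)\rangle-\prod_{i=1}^qc_i^{l_i}\Big|\le\epsilon_1M .$$

PROOF. Consider block $j$, and write $V=e^{H_j+W_j}$ and $M_j=M_j(c)$. The inner product $\langle Y_j(x),Y_j(y)\rangle$ is the average of $N_j$ independent copies of $\phi_j(z)\phi_j(w)$. Each copy is bounded by $V$ and has second moment at most $VG_jM_j^2$, by Lemma 6. That lemma also gives $G_jM_j\ge1$. By Bernstein's inequality, the average deviates from its mean by more than $\xi M_j$ with probability at most

$$2\exp\Big(-\frac{N_j\xi^2M_j^2}{2VG_jM_j^2+\frac43V\xi M_j}\Big)\le2e^{-A\xi^2/4}.$$

Outside this event, Lemma 5 gives $|\langle Y_j(x),Y_j(y)\rangle-\kappa_j|\le4\xi M_j$. The same argument for the pairs $(x,x)$ and $(y,y)$ bounds both squared norms by $1+4\xi$.

By Lemma 4, $\mathrm{nnz}(Y_j(x))$ is binomial with mean at most $k_j/2$. It exceeds $k_j$ with probability at most $e^{-k_j/6}\le e^{-A\xi^2/4}$, and likewise for $y$.

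Over all blocks, these events have total probability at most $8be^{-A\xi^2/4}=\delta_1$. Suppose none occurs. Since $(1+4\xi)^b\le1+\epsilon_1$, both points pass the test in line 7. As $|\kappa_j|\le M_j$, expanding the product gives

$$\Big|\prod_j\langle Y_j(x),Y_j(y)\rangle-\prod_j\kappa_j\Big|\le\big((1+4\xi)^b-1\big)M\le\epsilon_1M.\qquad\square$$

**LEMMA 8.** *For every layout, Algorithm 1 is $(\epsilon,\theta)$-accurate.*

PROOF. Let $s=\langle x,y\rangle$, $B_i=\max\{|s|,t\}^{n_il_i}$ and $B=\prod_iB_i=\max\{|s|^p,\tau\}$. We bound the $L^2$ error of each stage.

*Line 5.* Put $X=\Pi_ix^{(n_i)}$ and $X'=\Pi_iy^{(n_i)}$. Then $\langle X,X'\rangle=c_i\|X\|\|X'\|$, and $\|X\|\|X'\|$ lies between $\|X\|^2$ and $\|X'\|^2$. Hence

$$|c_i-s^{n_i}|\le|\langle X,X'\rangle-s^{n_i}|+\big|\|X\|^2-1\big|+\big|\|X'\|^2-1\big| .$$

By Lemma 2, the independent variables $\Delta_i=|c_i^{l_i}-s^{n_il_i}|$ satisfy $\|\Delta_i\|_{L^2}\le3l_i\zeta_i\le\epsilon_1B_i/(2q)$.

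Both $|\prod_ic_i^{l_i}-s^p|$ and $M-B$ are at most $\prod_i(B_i+\Delta_i)-B$. Expanding this product and using independence bounds its $L^2$ norm by $((1+\frac{\epsilon_1}{2q})^q-1)B\le\epsilon_1B$. So this stage has error at most $\epsilon_1B$, and $\|M\|_{L^2}\le2B$.

*Lines 6 and 7.* The left side in Lemma 7 never exceeds 3, because $\|Y(x)\|^2,\|Y(y)\|^2\le2$. Its $L^2$ norm is therefore at most $2\epsilon_1B+3\sqrt{\delta_1}\le5\epsilon_1B$.

*Line 8.* By Lemma 1, the error is at most $\sqrt{8/D}\le\epsilon_1B$.

The three errors sum to at most $7\epsilon_1B=\epsilon B$. □

### 5.2 Sparsity and time bounds

Part (a) of the next theorem is our main result. Part (b) covers angles that shrink as the degree grows.

**THEOREM 9.** *Let $d,p\ge1$, $\epsilon\in(0,\frac12)$, $\theta\in(0,\pi/2)$ and $\tau=\cos^p\theta$. There are $(\epsilon,\theta)$-accurate maps into dimension $D\le784\,\epsilon^{-2}\tau^{-2}$ with the following worst-case costs per point.*

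*(a) Let $\Lambda=\ln(2p/\epsilon)$. The map has at most*
$$k=\tau^{-2}\exp\Big(-pR(\theta)+O_\theta\big(\sqrt{p\Lambda}+\Lambda\big)\Big)$$
*nonzero coordinates and is computed in time $O(p\,\mathrm{nnz}(x)+k)$.*

*(b) Let $L=\ln(1/\tau)\ge1$ and $\Lambda=\ln(2L/\epsilon)$, and suppose $\Lambda\le L\le p$. With an absolute implied constant, the map has at most*
$$k=\tau^{-1}\Xi,\qquad\Xi=\exp\Big(O\big(L^{3/2}p^{-1/2}+L^{5/6}\Lambda^{1/6}\big)\Big)$$
*nonzero coordinates and is computed in time $O(p\,\mathrm{nnz}(x)+k+\Xi\,p^2\log p)$.*

PROOF. Accuracy is Lemma 8, and the bound on $D$ is immediate. It remains to choose the layouts.

(a) Let $T=\ln(1/t)$ and $b=\min\{p,\lceil4+2/T\rceil\}$. Take all $n_i=1$, and take block degrees $r_j\in\{\lfloor p/b\rfloor,\lceil p/b\rceil\}$ that sum to $p$. If all blocks are product blocks, then

$$\prod_jG_j=\tau^{-2}a(t)^p.$$

If all are power blocks, Lemma 4 and the identity $\frac{1-t}{1+t}=\tan^2(\theta/2)$ give

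$$\prod_jG_j\le\tau^{-2}\exp\big(-p\tan^2(\theta/2)+b(1+\ln p)\big).$$

Choose the better type. Since $b=O_\theta(1)$, the remaining factors of (3) are of size $\exp(O_\theta(\sqrt{p\Lambda}+\Lambda))$. So is the cost per nonzero entry in lines 7 and 8.

Let $r=\lceil p/b\rceil$. Up to factors of that same size, $m\le e^{2Tr}$, and $N_j\le e^{(2+2T)r}$ by Lemmas 4 and 6. The choice of $b$ gives $e^{(2+4T)r}=O_\theta(1/\tau)$, and Lemma 6 gives $1/\tau\le\prod_jG_j$. Thus (4) is within the claimed time.

(b) Take $q=\min\{p,\lceil L^{4/3}\Lambda^{-1/3}\rceil\}$ slots, so that $q\ge L$. Let all $l_i=1$, and let the $n_i\in\{\lfloor p/q\rfloor,\lceil p/q\rceil\}$ sum to $p$. Then $\sigma_i\ge e^{-2L/q}\ge e^{-2}$.

Write $\sigma_i=\cos\vartheta_i$, so that $\tan^2\vartheta_i=O(L/q)$. By (2) and $\tan\vartheta-\vartheta\le\frac13\tan^3\vartheta$, any grouping into product blocks has

$$\prod_jG_j=\tau^{-1}\prod_i\frac{a(\sigma_i)}{\sigma_i}\le\tau^{-1}\exp\big(O(L^{3/2}q^{-1/2})\big).$$

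Here $L^{3/2}q^{-1/2}\le L^{3/2}p^{-1/2}+L^{5/6}\Lambda^{1/6}$.

Use $b=O((L/\Lambda)^{1/3})$ blocks of at most $\lceil L/12\rceil$ slots each. Then $\ln A=O(\Lambda)$ and $W_j=O(\sqrt{L\Lambda})$. The remaining factors of (3), and the cost per nonzero entry, are therefore $\exp(O(L^{5/6}\Lambda^{1/6}))$.

Up to such factors, $m\le p$ and $N_j\le e^{6r_j}=O(\tau^{-1/2})$. Since $p\tau^{-1/2}\le p^2+\tau^{-1}$, the time bound follows from (4). □

### 5.3 High-probability bound

Reducing the failure probability to $\delta$ through (1) alone would cost a power of $1/\delta$ in time. For our map, only the dimension has to pay such a factor.

**COROLLARY 10.** *For $\delta\in(0,\frac12)$ there is a map into dimension $O(\delta^{-1}\epsilon^{-2}\tau^{-2})$ such that, for all unit $x,y$,*
$$\mathbf P\Big[|\langle f(x),f(y)\rangle-\langle x,y\rangle^p|>\epsilon\max\{|\langle x,y\rangle|^p,\tau\}\Big]\le\delta .$$
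*It has at most $k'=k\,(\ln\frac2\delta)^{O_\theta(1)}$ nonzero coordinates, with $k$ as in Theorem 9(a). It is computed in time $O_\theta(p^2\epsilon^{-2}\ln\frac2\delta\cdot\mathrm{nnz}(x)+k')$.*

PROOF. Use the layout of Theorem 9(a), with $\delta_1=\delta/3$ and $D\ge24/(\delta\epsilon_1^2\tau^2)$. Replace all $\Pi_i$ by one normalized Gaussian matrix with $O(\zeta^{-2}\ln\frac2\delta)$ rows, where $\zeta=\epsilon_1t/(12p)$.

By the Johnson–Lindenstrauss lemma, with probability $1-\delta/3$ this matrix preserves $\|x\|^2$, $\|y\|^2$ and $s=\langle x,y\rangle$ to within $\zeta$. In the notation of Lemma 8, we then have $|c_i-s|\le3\zeta$. It follows that $|\prod_ic_i^{l_i}-s^p|\le\epsilon_1B$ and $M\le2B$.

By Lemma 7, lines 6 and 7 add error at most $2\epsilon_1B$, except with probability $\delta/3$. By Lemma 1 and Markov's inequality, line 8 adds at most $\epsilon_1\tau$, except with probability $\delta/3$. The costs follow from (3) and (4), since $b=O_\theta(1)$. □

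## 6. LOWER BOUNDS

In this section $f$ is any jointly measurable $(\epsilon,\theta)$-accurate random map into any finite dimension $D$. Its running time is unrestricted. We assume that $\epsilon\le10^{-3}$ and that $d$ is sufficiently large in terms of $p,\theta,\epsilon$. Let

$$k=\sup_{\|x\|=1}\mathbf E\,\mathrm{nnz}(f(x)).$$

### 6.1 Dimension and unbiased maps

We pass to Gaussian space by setting $F_i(z)=f_i(z/\|z\|)$. The symbol $\int$ denotes a sum over the coordinates $i$, followed by expectation over a standard Gaussian $z$ and over the random map. Operators act on the variable $z$. Let $w_j$ be the integral of the square of the degree-$j$ Hermite component of $F$. Put $v_i=\mathbf E_zF_i^2$ and $\mu_i=\mathbf P_z[F_i\ne0]$. Then $\mathbf E\sum_i\mu_i\le k$ and $\mathbf E\sum_iv_i=\sum_jw_j$.

**LEMMA 11.**
$$\Big|\sum_jw_j-1\Big|\le2\epsilon,\qquad\sum_jw_j\big(t^{(j-p)/2}-1\big)^2\le8\epsilon,\tag{5}$$
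$$\mathbf E\sum_iv_i^2\le4\epsilon^2\tau^2,\qquad\int F^2\,U_t(F^2)\le2\tau^2.\tag{6}$$

PROOF. For $c\in\{0,t,\sqrt t,1\}$, let $K_c=\langle F(z),F(z')\rangle$, where $z,z'$ are $c$-correlated. As $d\to\infty$, the cosine of the angle between $z$ and $z'$ tends to $c$ in probability. So for all large $d$, independently of $f$, (1) implies

$$\|K_c-c^p\|_{L^2}\le2\epsilon\max\{c^p,\tau\}.$$

Since $\mathbf EK_c=\sum_jw_jc^j$, we get $|\sum_jw_jc^{j-p}-1|\le2\epsilon$ for $c=t,\sqrt t,1$. Expanding the square proves (5).

Next, $U_c$ is positive semidefinite, so we may drop the terms with $i\ne i'$ in

$$\mathbf EK_c^2=\sum_{i,i'}\mathbf E\big[F_iF_{i'}\,U_c(F_iF_{i'})\big]\ge\int F^2\,U_c(F^2).$$

All terms are finite because $\mathbf EK_1^2<\infty$. Taking $c=0$ and $c=t$ proves (6). □

The first consequence is a trace argument of the kind used in rank bounds [2]. It shows that our dimension is optimal and that our bias is necessary.

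**THEOREM 12.** *We have $D\ge1/(5\epsilon^2\tau^2)$. If $f$ is unbiased, or is a linear function of $x^{(p)}$, then also $k\ge1/(5\epsilon^2\tau^2)$.*

PROOF. Let $D'\le D$ be the expected number of coordinates with $v_i>0$. By Cauchy–Schwarz and Lemma 11, $(1-2\epsilon)^2\le4\epsilon^2\tau^2D'$. Hence $D'\ge1/(5\epsilon^2\tau^2)$.

Suppose each $f_i$ agrees almost everywhere with a homogeneous polynomial, as it does for a linear function of $x^{(p)}$. Then $v_i>0$ forces $\mu_i=1$, so $k\ge D'$.

Unbiased maps have this property almost surely. Indeed, let $\psi$ be orthogonal, for the uniform measure on the sphere, to all homogeneous polynomials of degree $p$. Then

$$\mathbf E\sum_i\big(\mathbf E_x[f_i(x)\psi(x)]\big)^2=\mathbf E_{x,y}\big[\psi(x)\psi(y)\langle x,y\rangle^p\big]=0 .$$

Now let $\psi$ range over a countable orthonormal basis of that orthogonal complement. □

### 6.2 A bound for all angles

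We show that the region on which a low-degree feature lives cannot be too sensitive to noise. With $\ln(1/t)$ in place of $2\frac{1-t}{1+t}$, the next inequality goes back to Donsker and Varadhan [14]. The proof combines the interpolation used in entropic optimal transport [16] with the standard decay of Fisher information [6].

**LEMMA 13.** *Let $h$ be a real polynomial on Gaussian space, and let $u$ be measurable and bounded between two positive constants. Then*
$$\mathbf E\Big[h^2\ln\frac{U_tu}u\Big]\ge-2\,\frac{1-t}{1+t}\,\mathbf E\|\nabla h\|^2 .$$

PROOF. Assume $h\ne0$, and let $T=\ln(1/t)$. For $s\in[0,T]$, define

$$y(s)=\frac{\cosh(s-T/2)}{\cosh(T/2)},\qquad\rho_s=U_{y(s)}(h^2),\qquad\varphi_s=\ln U_{e^{-s}}u,$$

and let $\Psi(s)=\mathbf E[\rho_s\varphi_s-\frac12\rho_s\ln\rho_s]$. The function $\Psi$ is continuous on $[0,T]$, and $\Psi(T)-\Psi(0)$ is the left side of the claim.

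For $0<s<T$, the function $\varphi_s$ has bounded derivatives. Also, $\rho_s$ is a polynomial bounded below by a positive constant. To see this, note that $\rho_s(z)$ is the squared $L^2$ norm of $z'\mapsto h(yz+\sqrt{1-y^2}\,z')$, whose top Hermite component is nonzero and does not depend on $z$. So we may differentiate and integrate by parts.

Let $\mathcal L=\Delta-z\cdot\nabla$ and $g=-y'/y$. Then $\partial_s\rho=g\mathcal L\rho$ and $\partial_s\varphi=\mathcal L\varphi+\|\nabla\varphi\|^2$. Integrating by parts and completing the square,

$$\Psi'=\mathbf E\Big[\rho\|\nabla\varphi\|^2-(1+g)\langle\nabla\rho,\nabla\varphi\rangle+\frac g2\frac{\|\nabla\rho\|^2}\rho\Big]\ge-\frac{1+g^2}4\,\mathbf E\frac{\|\nabla\rho\|^2}\rho .$$

Since $\nabla\rho=yU_y(2h\nabla h)$, Cauchy–Schwarz gives $\|\nabla\rho\|^2\le4y^2\rho\,U_y\|\nabla h\|^2$. Hence $\Psi'\ge-(y^2+y'^2)\,\mathbf E\|\nabla h\|^2$. Finally $y''=y$, so

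$$\int_0^T(y^2+y'^2)\,ds=\big[yy'\big]_0^T=2\tanh\frac T2=2\,\frac{1-t}{1+t}.\qquad\square$$

**THEOREM 14.** *For every $\theta\in(0,\pi/2)$,*
$$k\ge\frac\epsilon{600}\,\tau^{-2}\exp\big(-(2+800\epsilon)\,p\tan^2(\theta/2)\big).$$

PROOF. Let $T=\ln(1/t)$ and $J=p+(2\ln2)/T$. Let $h$ be the coordinatewise projection of $F$ onto Hermite degrees at most $J$. For $j>J$ we have $t^{(j-p)/2}<\frac12$. Hence (5) gives

$$\int(F-h)^2\le32\epsilon,\qquad Z:=\int h^2\ge1-34\epsilon.$$

Let $\nu$ be the probability measure with density $h^2/Z$, and define the good set

$$\mathcal G=\{|F|\ge|h|/2\ \text{ and }\ F^2\ge\epsilon/k\}.$$

Outside $\mathcal G$, either $h^2\le4(F-h)^2$ or $h^2\le(4\epsilon/k)\mathbf 1[F\ne0]$. Therefore $\nu(\mathcal G^c)\le132\epsilon/Z\le\eta$, where $\eta=140\epsilon$.

Put

$$\Phi=2p\tan^2(\theta/2)+2,\qquad X=\frac{\Phi+1}{1-2\eta},$$

and let $u$ equal $1$ on $\mathcal G$ and $e^{-X}$ elsewhere. We have $\int\|\nabla h\|^2\le JZ$. Also $2J\tan^2(\theta/2)\le\Phi$, because $2\tan^2(\theta/2)=2\tanh(T/2)\le T$. Applying Lemma 13 to every coordinate of every realization gives

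$$\mathbf E_\nu\ln U_tu\ \ge\ \mathbf E_\nu\ln u-\Phi\ \ge\ -\eta X-\Phi\ =\ 1-(1-\eta)X .$$

Since $\ln U_tu\le0$ and $\nu(\mathcal G)\ge1-\eta$, it follows that $\mathbf E_\nu[\ln U_tu\mid\mathcal G]\ge1-X$. By Jensen's inequality and $U_tu\le e^{-X}+U_t\mathbf 1_{\mathcal G}$,

$$\int\mathbf 1_{\mathcal G}\,h^2\,U_t\mathbf 1_{\mathcal G}\ \ge\ Z(1-\eta)(e-1)e^{-X}\ \ge\ e^{-X}.$$

Now (6) and the definition of $\mathcal G$ give

$$2\tau^2\ge\int F^2\,U_t(F^2)\ge\frac\epsilon{4k}\,e^{-X}.$$

The theorem follows from $X\le(2+800\epsilon)p\tan^2(\theta/2)+4.2$. □

### 6.3 A bound for wide angles

Theorem 14 used only that $F$ has little weight above degree $p$. For wide angles, the weight concentrates on degree exactly $p$. It then survives an imaginary noise parameter without cancellation, which gives a stronger bound.

**THEOREM 15.** *If $\cos\theta\le1/e$, then*
$$k\ge\tfrac14\,\epsilon^{-2}\tau^{-2}\exp\big(-p-3p^{1/3}\big).$$

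PROOF. For $j\ne p$ we have $(t^{(j-p)/2}-1)^2\ge(1-e^{-1/2})^2\max\{1,t^{j-p}\}$. So (5) gives

$$\sum_{j\ne p}w_j\max\{1,t^{j-p}\}\le52\epsilon,\qquad w_p\ge1-54\epsilon .$$

Let $\beta=\frac12p^{-1/3}$, $\alpha=2/(1+\beta)$ and $\omega=\sqrt{\alpha-1}$. Then $t\le3^{-1/2}\le\omega\le1$, and hence

$$\Big|\int F\,U_{\mathrm i\omega}F\Big|=\Big|\sum_jw_j(\mathrm i\omega)^j\Big|\ge(1-106\epsilon)\,\omega^p\ge\frac{\omega^p}2 .$$

On the other hand, Hölder's inequality and Lemma 3(b) bound the left side by

$$\mathbf E\sum_i\|F_i\|_{L^\alpha}^2\le\mathbf E\sum_i\mu_i^\beta v_i\le\Big(\mathbf E\sum_i\mu_i\Big)^\beta\Big(\mathbf E\sum_iv_i^2\Big)^\beta\Big(\mathbf E\sum_iv_i\Big)^{1-2\beta}.$$

By Lemma 11, this is at most $2(4k\epsilon^2\tau^2)^\beta$. Since $\ln(1/\omega)=\operatorname{artanh}\beta\le\beta+\beta^3/2$, we conclude that

$$4k\epsilon^2\tau^2\ge(\omega^p/4)^{1/\beta}\ge\exp\Big(-p-\frac{p\beta^2}2-\frac{\ln4}\beta\Big)\ge\exp\big(-p-3p^{1/3}\big).\qquad\square$$

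### 6.4 Comparison of the bounds

Fix $\theta$, and let $p\to\infty$ with $\epsilon\to0$ and $\epsilon=e^{-o(p)}$. When $\cos\theta>1/e$, we have $2\tan^2(\theta/2)<1$. So Theorems 14 and 15 together give, at every angle,

$$k\ge\tau^{-2}e^{-p\bar R(\theta)-o(p)},\qquad\bar R(\theta)=\min\{2\tan^2(\theta/2),1\}.$$

Clearly $R(\theta)\ge\bar R(\theta)/2$. As $\theta\to\pi/2$, both rates tend to 1. As $\theta\to0$, both are $\theta^2/2+O(\theta^3)$, by (2). Table 1 lists some values.

**Table 1: The base $B$ in the cost $B^{p+o(p)}$ per point, rounded.**

| $\theta$ | Ahle et al. [1]; optimal among unbiased maps | Theorem 9(a) | Lower bound for all maps |
|---|---|---|---|
| $15^\circ$ | 1.072 | 1.039 | 1.035 |
| $30^\circ$ | 1.333 | 1.194 | 1.155 |
| $45^\circ$ | 2.000 | 1.607 | 1.419 |
| $60^\circ$ | 4.000 | 2.866 | 2.054 |
| $75^\circ$ | 14.93 | 8.29 | 5.49 |
| $85^\circ$ | 131.6 | 56.9 | 48.4 |

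The bounds also meet when the angle shrinks. Suppose that $\tau\to0$, $p/\ln(1/\tau)\to\infty$, $\epsilon\to0$ and $\epsilon=\tau^{o(1)}$. Theorem 9(b) gives $\tau^{-1-o(1)}$ nonzero coordinates, about the square root of the dimension. Since $2p\tan^2(\theta/2)\le\ln(1/\tau)$, Theorem 14 shows that $\tau^{-1+o(1)}$ are necessary.

## 7. CONCLUSION

The factor $(1/\cos\theta)^{2p}$ in the relative error bound of Pham and Pagh is necessary for the dimension of a feature map, but not for its running time. Windowing Hermite features makes the map exponentially sparser and faster at every fixed angle, while keeping the optimal dimension. The rate of this saving is optimal within a factor 2, and asymptotically optimal at both ends of the range of angles.

The gain is asymptotic in the degree and concerns relative error. We do not claim a speedup for degrees such as 2 or 3, or a better absolute error. The exact rate at intermediate angles remains open, as does the question of whether the same cost can be reached while storing only $\mathrm{poly}(p/\epsilon,\log d)$ random numbers.
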